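# The Role of Prior Mismatch in Variational Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) penalty of a variational classifier is the sum of two terms. One is the mutual information $I$ between inputs and representations. The other is the mismatch between the distribution of the representations and the prior. Generalization is usually attributed to the first term, although guarantees based on $I$ alone require exponentially many labels. We show that the exponential cost can be charged entirely to the mismatch.

Consider a Gaussian encoder with variances bounded below, and let $\Delta$ be its mismatch in Rényi divergence of a fixed order larger than one. Given the input distribution, or enough unlabeled inputs, $e^{O(\Delta)}((I+2)/\varepsilon)^{O(\log(1/\varepsilon))}$ labels suffice to come within $\varepsilon$ of the cross-entropy of the best measurable decoder. The source is arbitrary, the encoder need not be smooth, and no dimension enters the bound. Both exponents are optimal up to constants.

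We also locate a threshold for the mismatch of order one. For encoders with a fixed variance and KL penalty $R$, the worst-case sample complexity is subexponential in $R$ if and only if this mismatch is $o(\sqrt R)$.

## 1 Introduction

A variational classifier maps an input $X$ to a random representation $U$ and predicts the label from $U$. Its training objective contains the penalty

$$
R:=\mathbb E\,\mathrm{KL}\big(q_{U|X}(\cdot|X)\,\|\,\pi\big)=\underbrace{\mathcal I(X;U)}_{I}+\underbrace{\mathrm{KL}(q_U\|\pi)}_{D},\tag{1}
$$

where $\pi$ is a Gaussian prior and $q_U$ is the law of $U$. Vera, Rey Vega and Piantanida [1] support this penalty with a generalization bound whose main term is proportional to $\sqrt I\,\log(n)/\sqrt n$. In that account, as in the Information Bottleneck literature generally, $D$ is the price of replacing $I$ by a computable upper bound.

The bound of [1] also involves a partition of the input space and a covering number of the whole model, and its authors ask how tight it is. Behind this lies a more basic question: when is the number of labels needed to use a representation polynomial in the information it carries? For Gaussian encoders, we give an answer in terms of the second summand of (1).

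### 1.1 Our Contributions

Let $\Delta=D_\alpha(q_U\|\pi)$ be the Rényi version of $D$, for a fixed $\alpha\in(1,2]$. Informally, Theorems 1 and 2 say that the worst-case number of labels needed for excess cross-entropy $\varepsilon$ satisfies

$$
\log(\text{number of labels})\;\asymp\;\Delta+\log(1/\varepsilon)\cdot\log I .\tag{2}
$$

Thus the mutual information costs only polynomially many labels at any fixed accuracy. The upper bound holds for every source and competes with every decoder. It assumes a lower bound on the encoder variances and access to the input distribution. It also comes in a form that is uniform over a family of trained encoders.

The order $\alpha>1$ is essential in (2). For the mismatch $D$ itself, Theorem 3 shows that the logarithm of the sample complexity lies between $D^2$ and $D\sqrt R\log(2\sqrt R/D)$, up to constants. The upper bound there needs no unlabeled data.

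The proof of (2) uses an inequality between Rényi divergences of different orders for Gaussian mixtures. It implies that repeatedly encoding an input and resampling it from the posterior destroys information at a geometric rate, down to a level governed by $\Delta$.

### 1.2 Related Literature

Finite-sample bounds for the Information Bottleneck begin with Shamir, Sabato and Tishby [2]. Shwartz-Ziv, Painsky and Tishby [3] proposed a sample complexity of order $2^I$. Hafez-Kolahi, Kasaei and Soleymani-Baghshah [4] showed that an entropy constraint $H$ leads to a worst-case complexity exponential in $H/\varepsilon$. The bounds of Kawaguchi et al. [5] grow as the square root of a conditional mutual information. They contain further quantities, depending on the source and the encoder, that are treated as constants as $n\to\infty$. Sefidgaran, Zaidi and Krasnowski [6] use instead the joint description length of all training and test representations.

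The decomposition (1) was emphasized by Hoffman and Johnson [7], and penalties on the mismatch alone are common in generative modeling [8]. We are not aware of an earlier label complexity bound in terms of it.

Polynomial bounds for nonparametric classes are known under Gaussian and certain log-concave inputs, through approximation by low-degree polynomials [9, 10]. Under a log-Sobolev inequality, hypercontractivity gives spectral estimates [11], and it also holds for the chain that adds and removes Gaussian noise [12]. Theorem 1 needs no such hypothesis. The inputs may be discrete, and the encoder mean may be discontinuous.

Several ideas in our proofs come from earlier work:

- Rescaling the Föllmer drift of a log-semiconvex density is the method of Eldan and Lee [13] and Lehec [14].
- The case $\sigma=1$ of Lemma 1 follows from a convexity theorem of Chen [15].
- Controlling a Markov operator through one of its powers is the approach of Arora, Barak and Steurer [16].
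- Learning from a distribution-dependent net goes back to Benedek and Itai [17].
- The lower bound in Theorem 3 uses codes close to capacity, whose output distributions were studied by Polyanskiy and Verdú [18].

Section 2 describes the model, and Section 3 states the main result. Section 4 examines its sharpness and its assumptions. Section 5 concludes, and the proofs are in Appendices A to C.

#### Notation and Conventions

Logarithms are natural, and a measure and its density share a symbol. The Rényi divergence is $D_a(r\|\pi)=\frac1{a-1}\log\int (dr/d\pi)^a\,d\pi$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

| Symbol | Meaning |
|---|---|
| $\pi$ | Standard Gaussian prior on $\mathbb R^{d_u}$ |
| $q$, $Q$ | Encoder and decoder |
| $I$, $R$ | Mutual information and KL penalty |
| $D$, $\Delta$ | Mismatch of order $1$ and of order $\alpha$ |
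| $\mathcal L$, $\mathcal L_{\rm emp}$ | Expected and empirical risk |

## 2 Definitions

### 2.1 The Learning Model

We use the model of [1]. The source $(X,Y)$ takes values in $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a standard Borel space and $2\le|\mathcal Y|<\infty$. A classifier $\theta=(q,Q)$ consists of an encoder $q(u|x)$ and a decoder $Q(y|u)$. Its loss is

$$
\ell_\theta(x,y)=\mathbb E\big[-\log Q(y|U)\,\big|\,X=x\big].
$$

The risk $\mathcal L(\theta)$ is the expectation of this loss, and $\mathcal L_{\rm emp}(\theta)$ is its average over $n$ independent labeled examples. For a given encoder, the smallest risk over all decoders is $\mathcal H(Y|U)$. We call $\mathcal L(q,Q)-\mathcal H(Y|U)$ the *excess risk*.

The encoder defines the operator

$$
Tg(x)=\int g(u)\,q(u|x)\,du .
$$

Let $\mathcal G$ be the set of all measurable functions $g:\mathbb R^{d_u}\to[0,1]$. After rescaling, each function $\ell_\theta(\cdot,y)$ with a decoder bounded away from zero belongs to $T\mathcal G$.

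### 2.2 Connections with Related Results

Theorem 1 of [1] covers the loss class in the supremum norm. It multiplies $\sqrt I$ by a factor that is at least the number of cells in a partition of $\mathcal X$. We cover the losses in $L^1(P_X)$ and bound the size of the cover by information measures. The input partition and the complexity of the decoder then disappear.

The mismatch $\Delta$ does not involve the labels. For $\alpha=2$,

$$
e^{\Delta}=\mathbb E\int\frac{q(u|X)\,q(u|X')}{\pi(u)}\,du ,
$$

where $X'$ is an independent copy of $X$, and the inner integral is a Gaussian integral. For a variational autoencoder with generator $p(x|u)$, data processing bounds $\Delta$ by the Rényi divergence between the inference model $P_X\,q(u|x)$ and the generative model $\pi(u)p(x|u)$. When these two models are close, our result applies to every downstream classification task.

## 3 Information-Theoretic Bounds on the Generalization Error

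**Assumptions 1.** Fix $\sigma\in(0,1)$ and $\alpha\in(1,2]$.

1. Every encoder has the form $q(\cdot|x)=\mathcal N(\mu(x),\Sigma(x))$, with measurable $\mu,\Sigma$ and $\Sigma(x)\succeq\sigma^2\mathrm{Id}$.
2. The decoders are all measurable $Q$ with $Q(y|u)\ge c>0$. We write $B=\log(1/c)$.

Lower bounds on the variances and on the decoder probabilities are also assumed in [1]. The second condition is removed in Corollary 1. Log-normal encoders with log-normal priors are included by taking logarithms of the coordinates.

For an encoder with $I,\Delta<\infty$ and for $0<\varepsilon\le1/2$, define

$$
M_q(\varepsilon)=e^{C_1\Delta}\left(\frac{I+2}{\varepsilon}\right)^{C_2\log(1/\varepsilon)},
\qquad C_1=\frac{6}{(\alpha-1)\sigma^2},\quad C_2=\frac{C}{(\alpha-1)^3\sigma^4}.\tag{3}
$$

For a family $\mathcal Q$ of such encoders, let $N_{\mathcal Q}(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $\mathcal Q$. Diameters are measured in the distance $\mathbb E\,\mathrm{TV}(q(\cdot|X),q'(\cdot|X))$.

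**Theorem 1 (Main result).** *Under Assumptions 1, the following hold for every source and every $\varepsilon\in(0,1/2]$.*

*(i) For each encoder $q$, the class $T\mathcal G$ has an $\varepsilon$-net in $L^1(P_X)$ of cardinality at most $\exp M_q(\varepsilon)$.*

*(ii) Suppose $N_{\mathcal Q}(\varepsilon)<\infty$. There is a rounding map $\theta\mapsto\theta^\flat$ onto a finite set of classifiers, depending on the source only through $P_X$, such that $|\mathcal L(\theta)-\mathcal L(\theta^\flat)|\le2B\varepsilon$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, all classifiers $\theta=(q,Q)$ with $q\in\mathcal Q$ satisfy*

$$
\big|\mathcal L(\theta^\flat)-\mathcal L_{\rm emp}(\theta^\flat)\big|\le
B\sqrt{\frac{2|\mathcal Y|\,M_q\big(\tfrac{\varepsilon}{2|\mathcal Y|}\big)+\log N_{\mathcal Q}(\varepsilon)+\log(2/\delta)}{2n}} .\tag{4}
$$

**Corollary 1.** *Fix an encoder satisfying Assumption 1.1 and let $\varepsilon\in(0,1/2]$. There is a learner which, given $P_X$ and*

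$$
n\ \ge\ e^{C_1\Delta}\left(\frac{(I+2)|\mathcal Y|}{\varepsilon}\right)^{C\,C_2\log(|\mathcal Y|/\varepsilon)}
$$

*labeled examples, returns a decoder $\widehat Q$ with $\mathbb E\,\mathcal L(q,\widehat Q)\le\mathcal H(Y|U)+\varepsilon$. This holds for every conditional law of $Y$ given $X$.*

The proofs are in Appendix A. We comment on each ingredient.

- **The mutual information.** It appears in the base of (3), where the dimension appears in low-degree learning under Gaussian inputs.
- **The mismatch.** A representation with $N$ equally likely, decodable clusters can need order $N$ labels. The theorem shows that many such clusters cannot be hidden inside a distribution that is close to the prior. It also excludes every other obstruction to learning.
- **The encoder family.** An encoder trained on separate unlabeled data has $N_{\mathcal Q}=1$, whatever its size. For encoders trained on the labels, some term of this kind is necessary, since a one-bit encoder can memorize the sample [4, 5]. Here it enters additively.
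- **The input distribution.** For a fixed encoder, accuracy and confidence, $e^{O(I+1)}$ unlabeled inputs can replace $P_X$ (Appendix A.5). The learner does not need to know $\Delta$.

**Remark 1 (Several priors and outliers).** Suppose $P_X=\sum_s p_sP_s$ is a finite mixture. Let component $s$ have its own prior $\mathcal N(m_s,\Sigma_s)$, with $\Sigma(x)\succeq\sigma^2\Sigma_s$ for $P_s$-almost every $x$. Part (i) applies to each component after an affine change of latent coordinates. Grouping functions by their nearest net point in every component gives a $2\varepsilon$-net whose log-cardinality is at most the sum of the individual bounds. Components of total mass $\varepsilon$ may be omitted at an extra error $\varepsilon$. This covers class-conditional priors and allows rare inputs to be discarded before $\Delta$ is evaluated.

## 4 Assessing the Sharpness and the Assumptions of Theorem 1

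Throughout this section $|\mathcal Y|=2$.

### 4.1 About the Two Exponents

Let $n^*(I_0,\Delta_0,\varepsilon)$ be the number of labels needed for expected excess risk at most $\varepsilon$ when $P_X$ and the encoder are known. We take the worst case over sources and encoders that satisfy Assumption 1.1, $I\le I_0$ and $\Delta\le\Delta_0$.

**Theorem 2 (Minimax label complexity).** *For all sufficiently small $\varepsilon$, all $\Delta_0\ge0$ and all $I_0\ge\max\{\Delta_0,1/\varepsilon\}$,*

$$
\log n^*(I_0,\Delta_0,\varepsilon)\asymp\Delta_0+\log(1/\varepsilon)\log I_0 .
$$

*The implied constants and the threshold on $\varepsilon$ depend only on $\sigma$ and $\alpha$.*

The proof is in Appendix B.

### 4.2 About the Order of the Divergence

Now fix $\varepsilon\in(0,1/20]$ and consider encoders with $\Sigma(x)=\sigma^2\mathrm{Id}$. Let $n^\circ(R_0,D_0)$ be the worst-case number of labeled examples needed for expected excess risk at most $\varepsilon$ when $R\le R_0$ and $D\le D_0$. The learner knows the encoder and the two budgets. It has no access to $P_X$ or to unlabeled data.

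**Theorem 3 (Threshold for the KL mismatch).** *There are positive constants $a_0,a_1,a_2$, depending only on $\sigma$ and $\varepsilon$, such that for $a_0\le D_0\le\sqrt{R_0}$,*

$$
a_1D_0^2\ \le\ \log n^\circ(R_0,D_0)\ \le\ a_2\,D_0\sqrt{R_0}\,\log\frac{2\sqrt{R_0}}{D_0}.
$$

*The lower bound holds even if $P_X$ is known. Consequently, as $R_0\to\infty$, we have $n^\circ=e^{o(R_0)}$ if and only if $D_0=o(\sqrt{R_0})$.*

In particular, Corollary 1 becomes false if $\Delta$ is replaced by $D$. The proof is in Appendix C.

### 4.3 About the Variance Bound and the Rounding

Neither can be dropped, even when $\Delta=0$. Let $X\sim\mathcal N(0,\mathrm{Id}_m)$ and $U=\sqrt{1-\sigma^2}\,X+\sigma Z$, where $Z$ is an independent standard Gaussian vector. Then $q_U=\pi$ and $I=m\log(1/\sigma)$.

- For $m=1$ and $\sigma\to0$, order $e^I$ labels are necessary. The exponent in (3) must therefore depend on $\sigma$.
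- Let $m\ge16$ and $c\le1/4$, and let the labels be fair coins. As long as $n\le e^{I-7\sqrt m}$, empirical risk minimization over all decoders has expected generalization error above $1/3$. The polynomial bound thus requires regularizing the decoder, which is what the rounding does.

Both claims are checked in Appendix C.3.

## 5 Summary and Concluding Remarks

For Gaussian encoders, the two parts of the KL penalty have very different statistical costs. The label complexity is polynomial in the mutual information and exponential in the Rényi mismatch, and neither dependence can be improved. This gives a learning-theoretic reason to control the mismatch separately, as several generative models already do.

The results concern the number of examples, and we make no claim of computational efficiency. Two questions remain open. We do not know whether Corollary 1 holds without unlabeled data. We also do not know the exact order of $\log n^\circ$ when $D_0\ll\sqrt{R_0}$.

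## Appendix A. Proof of Theorem 1

The argument has three steps.

1. The Rényi divergence of a Gaussian mixture from the prior grows by a definite factor when its order increases.
2. As a result, one round of encoding and resampling reduces the logarithm of a density bound by a constant factor, up to an additive term governed by $\Delta$.
3. After a number of rounds logarithmic in $I$, the resulting kernel is essentially bounded. It still separates any two well-separated decoders.

### A.1 Growth of the Rényi Divergence with Its Order

We use the following representation of relative entropy, due to Föllmer; see [19, Proposition 1 and Theorem 2]. Here $W$ is a standard Brownian motion in $\mathbb R^{d_u}$.

**(F1)** For every progressively measurable $v$, the law $\nu$ of $W_1+\int_0^1v_t\,dt$ satisfies $\mathrm{KL}(\nu\|\pi)\le\frac12\mathbb E\int_0^1|v_t|^2dt$.

**(F2)** Every $\nu$ with $\mathrm{KL}(\nu\|\pi)<\infty$ arises in this way, with equality, on some filtered probability space.

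**Lemma 1.** *Let $r$ be the convolution of a probability measure with $\mathcal N(0,\sigma^2\mathrm{Id})$, and put $\omega=\sigma^{-2}-1$. For $1<\beta<\alpha$,*

$$
(\omega+1/\beta)\,D_\beta(r\|\pi)\le(\omega+1/\alpha)\,D_\alpha(r\|\pi).
$$

*Proof.* We may assume that the right side is finite. Let $\psi=\log(dr/d\pi)$. The function $\psi(u)+\omega|u|^2/2$ is the logarithm of a Laplace transform, so it is convex. For $a\in[1,\alpha]$, set

$$
\Phi(a)=\frac1a\log\int e^{a\psi}d\pi,\qquad z_a=\frac1{\omega+1/a}.
$$

Then $\Phi(1)=0$, and $\Phi(a)=(1-1/a)D_a(r\|\pi)$ for $a>1$.

Let $\nu$ be the probability measure proportional to $e^{\beta\psi}\pi$. It has finite relative entropy because $\beta<\alpha$. Apply (F2) to $\nu$, and write

$$
V=\int_0^1v_t\,dt,\qquad \mathcal E=\mathbb E\int_0^1|v_t|^2dt\ \ge\ \mathbb E|V|^2 .
$$

For $s\ge0$, define

$$
H(s)=\mathbb E\,\psi(W_1+sV)+\tfrac12\omega s^2\mathcal E .
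$$

This is finite. The negative part of $\psi$ grows at most quadratically. The positive part is integrable by (F1) and the Gibbs variational inequality, since $\int e^{\psi_+}d\pi\le2$.

The function $H$ is convex. Indeed, it is the sum of the expectation of a convex function of $W_1+sV$, an affine function of $s$, and $\frac12\omega s^2(\mathcal E-\mathbb E|V|^2)$.

By (F1), the law of $W_1+sV$ has relative entropy at most $s^2\mathcal E/2$. The Gibbs inequality therefore gives

$$
\Phi(a)\ \ge\ \mathbb E\,\psi(W_1+sV)-\frac{s^2\mathcal E}{2a}\ =\ H(s)-\frac{s^2\mathcal E}{2z_a},
$$

with equality when $a=\beta$ and $s=1$. Choosing $s=z_a/z_\beta$, we obtain $\Phi(a)\ge G(z_a)$, where

$$
G(z)=H(z/z_\beta)-\frac{z\,\mathcal E}{2z_\beta^2}.
$$

The function $G$ is convex, and $\Phi(\beta)=G(z_\beta)$. Since $z_1<z_\beta<z_\alpha$ and $G(z_1)\le\Phi(1)=0$,

$$
\Phi(\beta)\le\frac{z_\beta-z_1}{z_\alpha-z_1}\,\Phi(\alpha).
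$$

Finally, $z_a-z_1=z_az_1(1-1/a)$. The last inequality therefore reads $D_\beta/z_\beta\le D_\alpha/z_\alpha$. ∎

From now on, put

$$
\gamma=\frac{\alpha-1}2,\qquad\beta=1+\gamma,\qquad\kappa=\frac{(\alpha-1)\sigma^2}{6},\qquad\eta=1-\kappa .
$$

We have $1/\beta-1/\alpha=\gamma/(\alpha\beta)\ge\gamma/3$ and $\omega+1/\beta\le\sigma^{-2}$. Lemma 1 thus gives

$$
D_\beta(r\|\pi)\le\eta\,D_\alpha(r\|\pi).\tag{5}
$$

Because $\Sigma(x)\succeq\sigma^2\mathrm{Id}$, inequality (5) applies to every mixture $r$ of the laws $q(\cdot|x)$.

### A.2 One Round of Encoding and Resampling

Write $P=P_X$, $f=q_U/\pi$ and $L(x,u)=q(u|x)/q_U(u)$. The function $L$ integrates to one in $x$ against $P$, and in $u$ against $q_U$.

Under the joint law of $(X,U)$, the negative part of $\log L$ has expectation at most $1/e$. Fix $\tau\in(0,1/4]$ and put $b_1=(I+1)/\tau$. Markov's inequality gives $\mathbb P(L(X,U)>e^{b_1})\le\tau$. Define

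$$
\tilde L=L\,\mathbf 1\{L\le e^{b_1}\},\qquad \tilde Tg(x)=\int\tilde L(x,u)g(u)\,q_U(du).
$$

Then

$$
\|Tg-\tilde Tg\|_{L^1(P)}\le\tau\qquad\text{whenever }|g|\le1.\tag{6}
$$

Regard $\tilde T$ as an operator from $L^2(q_U)$ to $L^2(P)$, and let $K=\tilde T\tilde T^*$. This operator is positive semidefinite, with kernel

$$
k_1(w,x)=\int\tilde L(w,u)\tilde L(x,u)\,q_U(du)\le e^{b_1}.
$$

Let $k_t$ be the kernel of $K^t$. It is nonnegative and symmetric, and its integral in either variable is at most one. Define its excess mass above level $e^b$ by

$$
m_t(b)=\iint(k_t-e^b)_+\,dP\,dP .
$$

In particular, $m_1(b_1)=0$.

**Lemma 2.** *Let $b,s\ge0$ and $b'=\eta(b+\Delta)+2s/\gamma$. Then $m_{t+1}(b')\le m_t(b)+2e^{-s}$.*

*Proof.* Put $\varphi=\min\{k_t,e^b\}$ and

$$
g_w(u)=\frac1{\pi(u)}\int\varphi(w,x)\,q(u|x)\,P(dx).
$$

Write $\mathbb E_w$ for integration over $w\sim P$. The properties of $\varphi$ give

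$$
g_w\le e^bf,\qquad\mathbb E_w\,g_w\le f,\qquad p_w:=\int g_w\,d\pi\le1 .
$$

The first two inequalities imply

$$
\mathbb E_w\int g_w^\alpha\,d\pi\le e^{(\alpha-1)b}\int f^\alpha d\pi=e^{2\gamma(b+\Delta)}.\tag{7}
$$

If $p_w>0$, then $g_w\pi/p_w$ is a mixture of the laws $q(\cdot|x)$. Applying (5) to it, and using $\beta-1=(\alpha-1)/2$, we get

$$
\int g_w^\beta\,d\pi\le p_w^{\,\beta-\alpha\eta/2}\Big(\int g_w^\alpha\,d\pi\Big)^{\eta/2}\le\Big(\int g_w^\alpha\,d\pi\Big)^{\eta/2}.
$$

The outer inequality is trivial if $p_w=0$. Jensen's inequality and (7) now give

$$
\mathbb E_w\int g_w^\beta\,d\pi\le e^{\gamma\eta(b+\Delta)} .
$$

Let $F_w=\{u:g_w(u)>e^{b'}f(u)\}$. On $F_w$, either $f<e^{-s}$ or $g_w>e^{b'-s}$. Hence

$$
\mathbb E_w\int_{F_w}g_w\,d\pi\le\int_{\{f<e^{-s}\}}f\,d\pi+e^{-\gamma(b'-s)}e^{\gamma\eta(b+\Delta)}\le2e^{-s}.\tag{8}
$$

Split $k_t$ into $\varphi$ and $k_t-\varphi$, and use $\tilde L\le L$ in the part containing $\varphi$. This gives

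$$
k_{t+1}(w,z)\le\int(k_t-\varphi)(w,x)\,k_1(x,z)\,P(dx)+\int\frac{g_w(u)}{f(u)}L(z,u)\,q_U(du).
$$

The first term has mass at most $m_t(b)$ under $P\otimes P$. In the second term, the integral outside $F_w$ is at most $e^{b'}$ pointwise. The integral over $F_w$ has mass at most $2e^{-s}$ by (8). ∎

### A.3 The Size of the Net

We prove part (i). Take

$$
\tau=\varepsilon/2,\qquad t=1+\lceil\kappa^{-1}\log b_1\rceil,\qquad s=5t\log(1/\tau).
$$

Apply Lemma 2 repeatedly, with $b_{i+1}=\eta(b_i+\Delta)+2s/\gamma$. Since $\eta^{t-1}b_1\le1$ and $4t\le\tau^{-t}$, we obtain

$$
b_t\le1+\frac{\Delta+2s/\gamma}{\kappa},\qquad m_t(b_t)\le2t\,\tau^{5t}\le\tfrac12\tau^{4t}.\tag{9}
$$

Let $A$ be the operator on $L^2(P)$ with kernel $\min\{k_t,e^{b_t}\}$. This kernel has total mass at most one, so $\|A\|_{\rm HS}^2\le e^{b_t}$.

Suppose that $g,g'\in\mathcal G$ satisfy $\|Tg-Tg'\|_{L^1(P)}>\varepsilon$. Put $h=\tilde T(g-g')$. Then $|h|\le1$, and (6) gives $\|h\|_2>\tau$. Moreover,

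$$
\tau^2<\|h\|_2^2=\langle g-g',\tilde T^*h\rangle\le\|\tilde T^*h\|_2=\langle h,Kh\rangle^{1/2}.
$$

The spectral measure of $K$ associated with $h$ lives on $[0,\infty)$ and has mass at most one. By Jensen's inequality,

$$
\langle h,K^th\rangle\ge\langle h,Kh\rangle^t>\tau^{4t}.
$$

Since $|h|\le1$, we also have $|\langle h,(K^t-A)h\rangle|\le m_t(b_t)$. By (9), it follows that

$$
\|A\tilde Tg-A\tilde Tg'\|_2=\|Ah\|_2\ge\langle h,Ah\rangle\ge\tfrac12\tau^{4t}.
$$

Thus any $N$ elements of $T\mathcal G$ at mutual distance greater than $\varepsilon$ give $N$ points at mutual distance at least $\tau^{4t}/2$ in the image of the unit ball under $A$. That image has Gaussian width at most $\|A\|_{\rm HS}$.

Sudakov's minoration [20] states that $N$ points at mutual distance at least $r$ in a Hilbert space have Gaussian width at least $r\sqrt{\log N}/C$. Hence

$$
\log N\le C\,e^{b_t}\tau^{-8t}\le\exp\left(\frac{\Delta}{\kappa}+\frac{C\,\log b_1\,\log(1/\tau)}{\gamma\kappa^2}\right)\le M_q(\varepsilon),
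$$

where we used (9) and $t\le2\kappa^{-1}\log b_1$. A maximal separated set is an $\varepsilon$-net, which proves part (i).

### A.4 From the Net to the Generalization Bound

Fix an encoder and put $\varepsilon_0=\varepsilon/(2|\mathcal Y|)$. Each function $\ell_\theta(\cdot,y)/B$ belongs to $T\mathcal G$. Assign to it a nearest point of the $\varepsilon_0$-net from part (i). Group together the decoders that receive the same point for every $y$.

There are at most $\exp(|\mathcal Y|M_q(\varepsilon_0))$ groups. Two decoders in the same group satisfy

$$
d(Q,Q'):=\sum_y\mathbb E\,\big|\ell_{(q,Q)}(X,y)-\ell_{(q,Q')}(X,y)\big|\le B\varepsilon.\tag{10}
$$

Their risks therefore differ by at most $B\varepsilon$, for any law of $Y$ given $X$. Choose one representative from each group.

For part (ii), partition $\mathcal Q$ into $N_{\mathcal Q}(\varepsilon)$ cells of diameter at most $\varepsilon$. In each cell, choose an encoder $q^\flat$ for which $M_{q^\flat}(\varepsilon_0)$ is at most twice the infimum over the cell. Round $(q,Q)$ by first replacing $q$ with $q^\flat$ and then replacing $Q$ with its representative for $q^\flat$. Each step changes the risk by at most $B\varepsilon$.

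Give each cell failure probability $\delta/N_{\mathcal Q}(\varepsilon)$, divided equally among its representatives. Hoeffding's inequality and a union bound give (4). This completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* Take $c=\varepsilon/(8|\mathcal Y|)$. The decoder $(1-|\mathcal Y|c)P_{Y|U}+c$ has risk at most $\mathcal H(Y|U)+\varepsilon/4$. Construct the representatives in (10) with $\varepsilon/(4B)$ in place of $\varepsilon$, and let $N$ be their number. One of them has excess risk at most $\varepsilon/2$.

Empirical risk minimization over the representatives adds at most $B\sqrt{2\log N/n}$ in expectation. This is at most $\varepsilon/2$ once

$$
n\ge8B^2\varepsilon^{-2}|\mathcal Y|\,M_q\big(\varepsilon/(8B|\mathcal Y|)\big).
$$

The stated sample size implies this condition. ∎

### A.5 Replacing the Input Distribution by Unlabeled Data

Let $P_m$ be the empirical measure of $m$ independent inputs, and let $\xi_i$ be independent random signs. The difference $|Tg(x)-\tilde Tg(x)|$ is bounded, for all $|g|\le1$, by a single function of mean at most $\tau$. Symmetrization and contraction [20] therefore give

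$$
\mathbb E\sup_{|g|\le1}\big|(P_m-P)|Tg|\big|
\le2\tau+4\,\mathbb E\int\Big|\frac1m\sum_i\xi_i\tilde L(X_i,u)\Big|\,q_U(du)
\le2\tau+4\sqrt{e^{b_1}/m}.
$$

Take $\tau=\delta\varepsilon/(6|\mathcal Y|)$ and $m\ge\tau^{-2}e^{(I+1)/\tau}$. With probability at least $1-\delta$, the empirical version $\hat d$ of the distance in (10) is within $B\varepsilon$ of $d$ for all pairs of decoders.

On this event, take a maximal set of decoders at mutual $\hat d$-distance greater than $2B\varepsilon$. It contains at most one decoder from each group, and it is a $3B\varepsilon$-net for $d$. It can therefore replace the representatives above.

## Appendix B. Proof of Theorem 2

The upper bound follows from Corollary 1, since $I_0\ge1/\varepsilon$. We prove the lower bound.

**The encoder.** Let $X=(S,G)$, where $S$ is uniform on $\{1,\dots,M\}$ and $G\sim\mathcal N(0,\mathrm{Id}_k)$ is independent of $S$. With independent standard Gaussian noises, let

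$$
U=(U',U'')=\Big(\sqrt{4\log(4M)}\;e_S+Z',\ \ \sqrt{1-\sigma^2}\,G+\sigma Z''\Big)\in\mathbb R^M\times\mathbb R^k .
$$

Choose $k=\lfloor I_0/(2\log(1/\sigma))\rfloor$. If $\Delta_0\ge4\log8$, choose $M=\lfloor e^{\Delta_0/4}/4\rfloor$. Otherwise take $M=1$ and omit $U'$. In both cases $\log M\ge\Delta_0/4-\log8$.

We have $I\le\log M+k\log(1/\sigma)\le I_0$. The block $U''$ is exactly standard Gaussian, so $\Delta=0$ when $U'$ is omitted. When $U'$ is present, convexity of the $\chi^2$-divergence gives $\Delta\le D_2(q_U\|\pi)\le4\log(4M)\le\Delta_0$.

Let $\hat S$ be the index of the largest coordinate of $U'$, with $\hat S=1$ if $M=1$. A union bound gives $\mathbb P(\hat S\ne S)\le1/4$. By symmetry, all incorrect values are equally likely. The transition matrix $\Gamma$ from $S$ to $\hat S$ is therefore symmetric, with all eigenvalues at least $1/2$.

Each pair $(\operatorname{sign}G_i,\operatorname{sign}U''_i)$ forms a binary symmetric channel. Its correlation $\lambda\in(0,1)$ depends only on $\sigma$.

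**The labels.** Fix $1\le j\le k$ and put $N=M\binom kj$. Define $\phi(X)\in\mathbb R^N$ by

$$
\phi_{s,J}(X)=\binom kj^{-1/2}\mathbf 1\{S=s\}\prod_{i\in J}\operatorname{sign}G_i,\qquad |J|=j .
$$

Define $\hat\phi(U)$ in the same way from $\hat S$ and the signs of $U''$. Then $|\phi(X)|=1$, and both $\sqrt N\phi$ and $\sqrt N\hat\phi$ have orthonormal coordinates. Also,

$$
\mathbb E[\hat\phi(U)\mid S,\operatorname{sign}G]=\Lambda\phi(X),\qquad\Lambda=\lambda^j\,\Gamma\otimes\mathrm{Id},\qquad\|\Lambda^{-1}\|\le2\lambda^{-j}.
$$

Draw $w\sim\mathcal N(0,\mathrm{Id}_N)$, and let $Y\in\{-1,1\}$ have conditional mean $\sin\langle w,\phi(X)\rangle$. Put $v(w)=\sqrt N\,\mathbb E[Y\phi(X)\mid w]$. Bessel's inequality gives $|v(w)|\le1$. Since $\langle w,\phi(x)\rangle$ is standard Gaussian for almost every $x$,

$$
\mathbb E\langle v(w),w\rangle=e^{-1/2}\sqrt N .\tag{11}
$$

**Reduction to estimation.** Let $h(u)=\mathbb E[Y\mid U=u,w]$, and let $\hat h(u)$ be the mean label under the learned decoder. The labels depend on $X$ only through $(S,\operatorname{sign}G)$, so

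$$
v(w)=\sqrt N\,\Lambda^{-1}\int h\,\hat\phi\,dq_U .
$$

Define $\hat v$ by substituting $\hat h$ for $h$ in this formula and projecting onto the unit ball. The inequalities of Pinsker and Bessel give

$$
\text{excess risk}\ \ge\ \tfrac12\|\hat h-h\|_{L^2(q_U)}^2\ \ge\ \tfrac18\lambda^{2j}\,|\hat v-v(w)|^2.\tag{12}
$$

The inputs are independent of $w$, so $\mathcal I(w;\hat v)\le n\log2$. For an independent copy $w'$ of $w$, the variable $\langle\hat v,w'\rangle$ is centered and 1-sub-Gaussian. The Gibbs variational inequality then gives $\mathbb E\langle\hat v,w\rangle\le\sqrt{2n\log2}$. Combining this with (11) and the Cauchy–Schwarz inequality,

$$
\big(\mathbb E|\hat v-v(w)|^2\big)^{1/2}\ge e^{-1/2}-\sqrt{2n\log2/N}.
$$

For $n\le N/16$, the right side exceeds $0.3$. By (12), the expected excess risk is then at least $\lambda^{2j}/100$ for some $w$.

Let $j$ be the largest integer with $\lambda^{2j}>100\varepsilon$. For small $\varepsilon$ we have $j\asymp\log(1/\varepsilon)$. We also have $j\le\sqrt k$, because $I_0\ge1/\varepsilon$. Thus $\binom kj\ge k^{j/2}$, and

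$$
\log n^*\ge\log(N/16)\ge\tfrac14\Delta_0+\tfrac12j\log k-\log128 .
$$

This is the required lower bound. ∎

## Appendix C. Proof of Theorem 3

In this appendix, constants may depend on $\sigma$ and $\varepsilon$.

### C.1 The Upper Bound

For $\Sigma(x)=\sigma^2\mathrm{Id}$,

$$
R=\tfrac12\mathbb E|\mu(X)|^2+\tfrac12d_u(\sigma^2-1-\log\sigma^2).
$$

Hence $\mathbb E|\mu(X)|^2\le2R_0$ and $d_u\le CR_0$. Put $c=\varepsilon/16$, $B=\log(1/c)$ and $\tau=\varepsilon/(40B)$.

For $\delta\in(0,1)$, define the Ornstein–Uhlenbeck operator

$$
O_\delta g(u)=\mathbb E\,g\big((1-\delta)u+\sqrt{2\delta-\delta^2}\,Z\big).
$$

The operator $TO_\delta$ corresponds to a Gaussian encoder with mean $(1-\delta)\mu(x)$ and variance $\sigma^2+(2\delta-\delta^2)(1-\sigma^2)$. Its KL divergence from the original encoder at $x$ is at most

$$
\frac{\delta^2|\mu(x)|^2}{2\sigma^2}+\frac{d_u\delta^2}{\sigma^4}.
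$$

The average of this quantity is at most $C\delta^2R_0$. By Pinsker's inequality, we can choose $\delta\asymp R_0^{-1/2}$ so that

$$
\|Tg-TO_\delta g\|_{L^1(P_X)}\le\tau\qquad\text{for all }g\in\mathcal G.\tag{13}
$$

Put $a=(D_0+1)/\tau$. As in Appendix A.2, Markov's inequality gives $q_U\{q_U/\pi>e^a\}\le\tau$. Let $\Pi$ be the projection in $L^2(\pi)$ onto the polynomials of degree at most

$$
p=\big\lceil(a+\log(1/\tau))/\delta\big\rceil\asymp D_0\sqrt{R_0}.
$$

The operator $O_\delta$ multiplies Hermite polynomials of degree $j$ by $(1-\delta)^j$, and $(1-\delta)^p\le\tau e^{-a}$. Together with (13), this gives, for $g,g'\in\mathcal G$,

$$
\|Tg-Tg'\|_{L^1(P_X)}\le3\tau+e^a\|O_\delta(g-g')\|_{L^2(\pi)}\le4\tau+e^a\|\Pi(g-g')\|_{L^2(\pi)}.
$$

The range of $\Pi$ has dimension

$$
N=\binom{d_u+p}{p}\le\Big(\frac{e(d_u+p)}{p}\Big)^p\le\exp\Big(CD_0\sqrt{R_0}\,\log\frac{2\sqrt{R_0}}{D_0}\Big).
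$$

Partition its unit ball into at most $(5e^a/\tau)^N$ cells of diameter at most $\tau e^{-a}$. This partition does not depend on the source. Functions whose projections share a cell satisfy $\|Tg-Tg'\|_{L^1(P_X)}\le5\tau$.

Group the decoders with $Q\ge c$ according to the cells of their two functions $-\log Q(y|\cdot)/B$, and choose one decoder from each group. As in the proof of Corollary 1, some representative has excess risk at most $\varepsilon/4+10B\tau=\varepsilon/2$. Empirical risk minimization over the representatives reaches expected excess risk $\varepsilon$ with $CND_0$ examples. This proves the upper bound.

### C.2 The Lower Bound

**Lemma 3.** *Suppose that a discrete function $S$ of $X$ takes each value with probability at most $p$, and that $S$ can be recovered from $U$ with error probability at most $1/4$. Then, with $n\le1/(10p)$ labels, every learner has expected excess risk above $1/20$ for some labeling.*

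*Proof.* Give the values of $S$ independent fair labels. With probability at least $9/10$, the test value of $S$ is absent from the training set. Its label is then independent of everything available to the decoder. The average risk is therefore at least $0.9\log2>0.62$.

For every labeling, Fano's inequality bounds $\mathcal H(Y|U)$ by the binary entropy of $1/4$, which is less than $0.57$. ∎

Let $m\ge16$, $I_m=m\log(1/\sigma)$ and $J=\lfloor e^{I_m-7\sqrt m}\rfloor$, with $m$ large enough that $J\ge1$. Draw $V_1,\dots,V_J$ independently from $\mathcal N(0,(1-\sigma^2)\mathrm{Id}_m)$. Let $X$ be uniform on $\{1,\dots,J\}$, and let $U=V_X+\sigma Z$.

Write $\imath(v,u)$ for the log-density of $\mathcal N(v,\sigma^2\mathrm{Id})$ with respect to $\pi$. Averaged over the codebook, $\imath(V_X,U)$ has mean $I_m$ and variance $m(1-\sigma^2)\le m$. Also, $\mathbb E\,e^{\imath(V_l,u)}=1$ for every $u$. We bound three averages over the codebook.

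- **Decoding error.** Output the unique $l$ with $\imath(V_l,U)>\log J+\sqrt m$, if there is one. By the inequalities of Chebyshev and Markov, the average error is at most $1/36+e^{-\sqrt m}\le1/20$.
- **KL penalty.** Direct calculation gives $\mathbb E R=I_m$.
- **Mismatch.** We have $q_U/\pi=J^{-1}\sum_le^{\imath(V_l,\cdot)}$. Jensen's inequality over the codewords other than $V_X$ gives

$$
\mathbb ED\le\mathbb E\log\big(1+e^{\imath(V_X,U)}/J\big)\le\log2+\mathbb E\big(\imath(V_X,U)-\log J\big)_+\le10\sqrt m .
$$

By Markov's inequality and a union bound, some codebook has decoding error at most $1/4$, $R\le4I_m$ and $D\le40\sqrt m$.

Choose $m\asymp D_0^2$ so that $40\sqrt m\le D_0$ and $4I_m\le D_0^2\le R_0$. For large $D_0$, Lemma 3 gives $n^\circ\ge J/10\ge e^{a_1D_0^2}$. The final assertion of Theorem 3 follows from the two bounds and the monotonicity of $n^\circ$ in $D_0$. ∎

### C.3 The Examples of Section 4.3

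For the first example, divide the real line into intervals whose length is a large absolute constant times $\sigma$. Each has Gaussian mass $O(\sigma)$. For small $\sigma$, the interval containing $X$ can be recovered from $U$ with error probability at most $1/4$. Lemma 3 shows that $\Omega(1/\sigma)=\Omega(e^I)$ labels are needed.

In the second example, the encoder means of the training inputs form a random codebook with at most $J$ words. The rule of Appendix C.2 identifies the training input with average error at most $1/20$. Let the decoder give probability $3/4$ to the label of the identified input. Its expected empirical risk is at most

$$
\tfrac{19}{20}\log\tfrac43+\tfrac1{20}\log4<0.35 .
$$

Every decoder has true risk at least $\log2$, so the expected generalization error of an empirical risk minimizer exceeds $1/3$.
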